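# A Short Proof of the Pareto Frontier of Regret Minimization and Best Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhong, Cheung and Tan quantified the trade-off between regret minimization (RM) and best arm identification (BAI) over a fixed horizon. They bounded the regret and failure probability of BoBW-lil'UCB$(\gamma)$, and they lower bounded the regret of every algorithm with a given failure probability. We give short, self-contained proofs of both halves. For the algorithm, one count produces a round in which all indices lie below a common level, and this round certifies all the final empirical means. For the lower bound, we center the hard instances so that the reward collected from an item is proportional to a log-likelihood ratio. Some constants and parameter ranges in the printed statements are incorrect. We correct them and give counterexamples to the printed versions.

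## 1 Introduction

Suppose a clinic compares $L$ treatments on $T$ patients. It wants to treat these patients well, and it wants to name the best treatment at the end. The first aim discourages giving a treatment that looks inferior, while the second requires it. Zhong, Cheung and Tan (2021), henceforth ZCT, found the rate of exchange. If the best treatment leads by at least $\underline\Delta$, a failure probability of $e^{-\phi}$ costs regret of order $\phi L/\underline\Delta$. For a long enough horizon, their algorithm pays this price, up to an additive $\log L$ in $\phi$.

**Main contributions.** This frontier is the main result of ZCT. It consists of two upper bounds (their Theorems 4.1 and 4.2), two lower bounds (Theorems 5.1 and 5.3) and a tightness statement (Corollary 5.4). We prove all five from two observations.

(i) While the largest index exceeds a level $\theta$, each item can receive only a limited number of pulls. Taking $\theta$ equal to the best mean bounds the regret. Taking $\theta$ slightly higher bounds the failure probability.

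(ii) If the best mean is zero, the regret is minus the expected total reward. For reflected Gaussian or two-point laws, the total reward of an item is also a fixed multiple of the log-likelihood ratio for making that item the best.

ZCT's Theorems 4.2 and 5.1 are false as printed, so we prove corrected forms. We list the changes after each statement and give counterexamples in Appendix D.

**Novelty.** The algorithm, the frontier and the shape of the hard instances are ZCT's. Our contribution is the shorter argument and the corrections. The argument needs no induction on pull counts, no quoted law of the iterated logarithm (LIL) and no Kullback–Leibler (KL) divergence.

**Literature review.** ZCT's analysis for BAI follows the two inductions of Audibert, Bubeck and Munos (2010) for UCB-E. The closest work to observation (i) is Li, Fan and Hong (2025). They count pulls by boundary-crossing times and recommend the most pulled item, leaving the largest empirical mean to future work. Comparing all indices in one well-chosen round also appears in Locatelli, Gutzeit and Carpentier (2016) and Khamaru and Zhang (2024). Our concentration lemma uses the usual geometric blocks, as in Jamieson et al. (2014).

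The conflict between RM and BAI goes back to Bubeck, Munos and Stoltz (2009). Reflecting one item is a standard construction (Carpentier and Locatelli, 2016), and Garivier, Ménard and Stoltz (2019) give a short general route to bandit lower bounds through KL divergences. The likelihood ratio in observation (ii) is classical in sequential testing (Wald, 1945). Our use of Jensen and Cauchy–Schwarz comes from the proof of the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6). The Gaussian constant $1/(2\Delta)$ also appears in the known-gap regret bounds of Garivier, Kaufmann and Lattimore (2016).

## 2 Problem Setup

There are $L\ge2$ items and $T\ge L$ rounds. Item $i$ has its own i.i.d. sequence of rewards with mean $w_i$, and its $n$-th pull reveals the $n$-th term. The sequences are independent. We write $\hat g_i(n)$ for the average of the first $n$ terms and $N_{i,t}$ for the number of pulls of item $i$ in the first $t$ rounds.

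The optimal item is unique, and we call it item $1$ unless stated otherwise. Put
$$\Delta_i=w_1-w_i\quad(i\ne1),\qquad \Delta_1=\Delta=\min_{i\ne1}\Delta_i,\qquad H_2=\sum_{i\ne1}\Delta_i^{-2}.$$
In round $t$, an algorithm chooses an item $i_t$ using past observations and receives a reward $g_t$. After round $T$ it outputs an item $i_{\rm out}$. Its pseudo-regret and failure probability are
$$R_T=Tw_1-\mathbb E\sum_{t=1}^Tg_t=\sum_{i\ne1}\Delta_i\,\mathbb EN_{i,T},\qquad e_T=\Pr(i_{\rm out}\text{ is not optimal}).$$
For the upper bounds we assume, as ZCT do, that $\Delta_i\le1$ and that the rewards are $\sigma$-sub-Gaussian: $\mathbb Ee^{s(X-\mathbb EX)}\le e^{s^2\sigma^2/2}$ for all real $s$.

## 3 Discussion on Existing Proofs

To trust the largest empirical mean, one must show that every item has been pulled often enough. The UCB-E method first bounds the suboptimal counts from above. It then bounds them from below in terms of the confidence radius of item $1$, and finally bounds that radius. A level above $w_1$ treats all items alike and removes this detour.

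| Part | ZCT | This paper |
|---|---|---|
| Concentration | Finite-time LIL, quoted | Proved from Ville's inequality |
| Pull counts | One argument for RM; two inductions and a bound on $N_{1,T}$ for BAI | One counting lemma |
| Lower bounds | Bretagnolle–Huber, divergence and regret decompositions, pigeonhole and a KL estimate, for each reward class | One identity, then Jensen and Cauchy–Schwarz |
| Lower bound for the algorithm | BAI guarantee and change of measure | The same counting lemma |

## 4 The BoBW-lil'UCB Algorithm

**Design of algorithm.** Fix $\varepsilon\in(0,1)$, $\beta\ge0$ and $0<\gamma<\min\{\log(\beta+1+\varepsilon)/e,\,1\}$. Define
$$q=1+\varepsilon,\quad \kappa=(1+\sqrt\varepsilon)^2q,\quad \ell(n)=\log\frac{\log(\beta+qn)}{\gamma},\quad r(n)=\sigma\sqrt{\frac{2\kappa\,\ell(n)}n}.$$
On $[1,\infty)$, the function $\ell$ is increasing and exceeds $1$. We have $\kappa\ge q^2$. We also have $72\kappa\le105q^3$, since $(1+\sqrt\varepsilon)/q\le(1+\sqrt2)/2$.

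> **BoBW-lil'UCB$(\gamma)$ (ZCT).** The index of item $i$ after $n$ pulls is $U_i(n)=\hat g_i(n)+5r(n)$. Pull each item once. In every later round, pull an item with the largest current index. After round $T$, output an item with the largest empirical mean.

The guarantees involve three quantities:
$$\delta=\frac{2L(2+\varepsilon)}{\varepsilon}\Big(\frac\gamma{\log q}\Big)^{q},\qquad \bar N(x)=\min\{n\ge1:6r(n)\le x\},$$
$$W(x)=\max\Big\{1,\ \log\Big(\beta+\frac{6\sqrt{2.8}\,\sigma q^2}{x}\Big)\Big\}.$$
Both $\bar N$ and $W$ are nonincreasing. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\varepsilon,\beta,\sigma$, and logarithms inside them are read as their positive parts.

**Analysis for RM.**

**Theorem 4.1.** *For every $x\ge0$, BoBW-lil'UCB$(\gamma)$ satisfies*
$$R_T\le Tx+\sum_{i\ne1:\,\Delta_i>x}\Big(\Delta_i+\frac{87\kappa\sigma^2}{\Delta_i}\log\frac{2W(\Delta_i)}\gamma\Big)+T\delta.\tag{4.1}$$
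*Consequently,*
$$R_T=O\Big(\sigma^2\sum_{i\ne1}\frac{\log(1/\gamma)}{\Delta_i}+TL\gamma^{q}\Big),\qquad R_T=O\Big(\sigma^2\sqrt{TL}\,\log\frac{\log(T/(L\gamma))}\gamma+TL\gamma^{q}\Big).$$
*For $\gamma=(\log T)/T$, these bounds are $O(\sigma^2\sum_{i\ne1}\Delta_i^{-1}\log T)$ and $O(\sigma^2\sqrt{TL}\log T)$.*

This is ZCT's Theorem 4.1. The explicit estimate in their proof has $200$ where (4.1) has $87$.

**Analysis for BAI.** Let
$$\gamma_1(\Delta,H_2)=\sqrt{2.8\,W(\Delta)}\,\exp\Big(-\frac{T-L}{144\sigma^2q^3(H_2+\Delta^{-2})}\Big).$$

**Theorem 4.2.** *BoBW-lil'UCB$(\gamma)$ satisfies $e_T\le\delta$ whenever $T\ge\sum_{i=1}^L\bar N(\Delta_i)$. In particular, $e_T\le\delta$ if*
$$\frac{T-L}{K}\ge\sum_{i=1}^L\frac{72\sigma^2}{\Delta_i^2}\log\frac{2.8\,W(\Delta_i)}{\gamma^2},\tag{4.2}$$
*where either $K=\kappa$, or $K=q^3$ and $3\gamma W(\Delta)^3\le1$.*

*Condition (4.2) holds with $K=q^3$ whenever $\gamma\ge\gamma_1(\Delta,H_2)$. For $\gamma=\gamma_1(\Delta,H_2)$, with no side condition,*
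$$e_T=O\Big(L\,W(\Delta)^7\exp\Big(-\frac{T-L}{144\sigma^2q^2(H_2+\Delta^{-2})}\Big)\Big).\tag{4.3}$$

Bound (4.3) is ZCT's $\tilde O$ bound, with the same exponent. Their printed budget condition is (4.2) with $K=q^3$ and with $\log(\beta+11\sigma q^2/\Delta_i)$ in place of $W(\Delta_i)$. Since $6\sqrt{2.8}<11$, only two changes are restrictions.

- We truncate $W$ below at $1$. This has no effect if $\beta\ge e$ or $\sigma\ge1/2$. Some truncation is necessary (Example D.1).
- We attach a side condition to $K=q^3$. Step 5 of ZCT's proof replaces $\kappa$ by $q^3$, although $\kappa>q^3$. Without a side condition, the resulting statement is false (Example D.2).

## 5 Pareto Frontier of RM and BAI

Consider instances with $\Delta\ge\underline\Delta$ and $H_2\le\overline H_2$. Among them, let $\mathcal B_2(\underline\Delta,\overline R,\overline H_2)$ contain those whose rewards lie in an interval of length $\overline R$. Let $\mathcal B_2'(\underline\Delta,\overline V,\overline H_2)$ contain those whose variances are at most $\overline V$.

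Every such instance has $H_2\le(L-1)/\underline\Delta^2$, so we take $\overline H_2\le(L-1)/\underline\Delta^2$. Equality gives ZCT's classes $\mathcal B_1(\underline\Delta,\overline R)$ and $\mathcal B_1'(\underline\Delta,\overline V)$, which do not constrain $H_2$. Put
$$d=\sqrt{(L-1)/\overline H_2},\qquad\text{so that}\qquad d\ge\underline\Delta,\qquad \frac{L-1}d=d\,\overline H_2\ge\underline\Delta\,\overline H_2.\tag{5.1}$$

**Theorem 5.1.** *Let $\phi>0$, and suppose an algorithm has $e_T\le e^{-\phi}/4$ on every instance of a class $\mathcal B$.*

*(a) If $\mathcal B=\mathcal B_2(\underline\Delta,\overline R,\overline H_2)$ and $2d<\overline R$, then*
$$\sup_{\mathcal B}R_T\ge\phi\cdot\frac{\underline\Delta\,\overline H_2\,(\overline R^2-4d^2)}8.$$

*(b) If $\mathcal B=\mathcal B_2'(\underline\Delta,\overline V,\overline H_2)$, then*
$$\sup_{\mathcal B}R_T\ge\phi\cdot\frac{\underline\Delta\,\overline H_2\,\overline V}2.$$

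*Each bound holds on an instance whose gaps all equal $d$. For $\mathcal B_1$ and $\mathcal B_1'$, read $d=\underline\Delta$ and $\underline\Delta\,\overline H_2=(L-1)/\underline\Delta$.*

Part (b) is ZCT's Theorem 5.3. Like theirs, our hard instances have gaps $d$ and $2d$. If the normalization $\Delta_i\le1$ is made part of the classes, both proofs need $d\le1/2$.

Part (a) corrects their Theorem 5.1. In place of $\overline R^2-4d^2$, that theorem prints $\overline R$ for $\mathcal B_1$ and $\overline R^3$ for $\mathcal B_2$. Both printed bounds fail, even for $\overline R=1$ (Example D.3). Their argument yields the factor $\overline R^2/16$ when $d\le\overline R/4$, and in that range (a) gives at least $3\overline R^2/32$.

**Tightness of the upper and lower bounds.** Take $\overline R=1$ and $\sigma=1/2$. Assume $\overline H_2\ge L-1$, since otherwise the class is empty.

**Corollary 5.2.** *If $\gamma_1(\underline\Delta,\overline H_2)\le\gamma\le(\log T)/T$, then BoBW-lil'UCB$(\gamma)$ satisfies*
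$$\sup_{\mathcal B_2(\underline\Delta,1,\overline H_2)}R_T\in\Omega\Big(\underline\Delta\,\overline H_2\log\frac1\gamma\Big)\cap O\Big(\frac L{\underline\Delta}\log\frac1\gamma\Big).$$

ZCT's Corollary 5.4 also assumes $\gamma\le1/L$, and its lower bound has the smaller factor $\log(1/(\gamma L))$.

To read off the frontier, suppose further that $3\gamma W(\underline\Delta)^3\le1$, $d\le1/4$ and $\delta<1/4$. By Theorem 4.2, the algorithm has $e_T\le\delta$ on the whole class. By Theorem 5.1, every algorithm with this guarantee has worst-case regret at least
$$\frac3{32}\,\underline\Delta\,\overline H_2\log\frac1{4\delta}=\frac3{32}\,\underline\Delta\,\overline H_2\Big(q\log\frac1\gamma-\log L-O(1)\Big).$$
On $\mathcal B_1(\underline\Delta,1)$, this matches the upper bound up to constants and the additive $\log L$.

## A Useful facts

Ville's (1939) inequality states that a nonnegative supermartingale with $M_0=1$ satisfies $\Pr(\exists n:M_n\ge c)\le1/c$ for $c>0$.

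Let $S_n$ be the partial sums of i.i.d. copies of $X$. If $s>0$ and $\mathbb Ee^{sX}\le e^{sx}$, then $M_n=e^{s(S_n-nx)}$ is such a supermartingale. Hence
$$\Pr(\exists n:\ S_n\ge nx+a)\le e^{-sa}.\tag{A.1}$$
If $X$ is centered and $\sigma$-sub-Gaussian and $u,z>0$, apply (A.1) to $\pm X$ with $s=z/\sigma^2$, $x=z/2$ and $a=uz/2$. This gives
$$\Pr(\exists n\ge u:\ |S_n|\ge nz)\le2e^{-uz^2/(2\sigma^2)}.\tag{A.2}$$

## B Analysis of BoBW-lil'UCB$(\gamma)$

### B.1 Three lemmas

Let $\mathcal E$ be the event that
$$|\hat g_i(n)-w_i|<r(m)\qquad\text{for all }i\text{ and all }n\ge m\ge1.$$
On $\mathcal E$, an accuracy reached at one time is retained at all later times.

**Lemma B.1 (Concentration).** $\Pr(\mathcal E^c)\le\delta$.

*Proof.* Fix $i$ and $k\ge1$, and put $u=q^{k-1}$. Since $\kappa\ge q^2$, every $m\in[u,qu)$ has $r(m)\ge z:=\sigma\sqrt{2q\ell(u)/u}$. By (A.2), item $i$ violates the defining inequality for some such $m$ with probability at most
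$$2e^{-q\ell(u)}\le2\Big(\frac\gamma{k\log q}\Big)^q.$$
Sum over $i$ and $k$, using $\sum_kk^{-q}\le1+1/\varepsilon$. ∎

**Lemma B.2 (Common level).** *The following hold on $\mathcal E$ for every $\theta$.*

*(a) If $\max_iU_i(N_{i,t})>\theta$ for all $L\le t<T$, then $N_{i,T}\le\bar N(\theta-w_i)$ for every $i$ with $w_i<\theta$.*

*(b) If $\theta>w_1$ and $T\ge\sum_i\bar N(\theta-w_i)$, then there is a time $t\in[L,T]$ with $4r(N_{i,t})<\theta-w_i$ for all $i$.*

*Proof.* On $\mathcal E$,
$$w_i+4r(n)<U_i(n)<w_i+6r(n).\tag{B.1}$$

(a) After exactly $\bar N(\theta-w_i)$ pulls, the index of item $i$ is below $\theta$. So the item is not pulled again.

(b) By the left side of (B.1), it suffices to find a time at which all indices are at most $\theta$. If no $t<T$ works, then (a) applies to every item. Since $\sum_iN_{i,T}=T$, all the inequalities in (a) are equalities. Thus $t=T$ works. ∎

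The last lemma makes $\bar N$ explicit.

**Lemma B.3 (Size of $\bar N$).** *For $x>0$,*
$$\bar N(x)\le1+\frac{72\kappa\sigma^2}{x^2}\min\Big\{\frac65\log\frac{2W(x)}\gamma,\ \log\frac{2.8\,W(x)}{\gamma^2}\Big\}.$$

*Proof.* We may assume $m=\bar N(x)-1\ge1$. Write $\ell=\ell(m)>1$, $W=W(x)$ and $y=6\sqrt{2.8}\,\sigma q^2/x$. From $6r(m)>x$ we get $m<72\kappa\sigma^2\ell/x^2$, so it suffices to bound $\ell$ by the minimum.

Since $72\kappa\le105q^3$, we have $qm\le1.05\,y^2\ell$. Also $\beta+y^2\le e^W(\beta+y)\le e^{2W}$. The tangent bound $\log\ell\le\ell/2+\log2-1$ now gives
$$\gamma e^\ell=\log(\beta+qm)\le2W+\log(1.05\,\ell)\le2W+\frac\ell2-\frac14\le W\Big(\frac74+\frac\ell2\Big).$$
As $\frac74+\frac\ell2\le2+\frac\ell3+\frac{\ell^2}{36}\le2e^{\ell/6}$, we obtain $\ell\le\frac65\log(2W/\gamma)$.

Using $\log v\le v/e$, this implies $\ell\le W/\gamma$. The same display then gives $\gamma e^\ell\le2W+\ell/2\le2.5\,W/\gamma$, which proves the second bound. ∎

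### B.2 Proof of Theorem 4.1

**Step 1: The level $w_1$.** On $\mathcal E$, the index of item $1$ always exceeds $w_1$. Lemma B.2(a) gives $N_{i,T}\le\bar N(\Delta_i)$ for all $i\ne1$. Items with $\Delta_i\le x$ contribute at most $Tx$ to the regret, and $\mathcal E^c$ contributes at most $T\delta$. Lemma B.3 yields (4.1).

**Step 2: Choice of $x$.** If $\gamma>1/2$, both $O$-bounds follow from $R_T\le T\le4T\gamma^q$. Suppose $\gamma\le1/2$.

For the first bound, take $x=\gamma^2$. Then $Tx\le T\gamma^q$ and $W(x)=O(1/\gamma)$, while $\Delta_i\le1/\Delta_i$.

For the second, take $x=\sqrt{L/T}$. Then $L\le Tx=L/x=\sqrt{TL}$ and $W(x)=O(\log(T/(L\gamma)))$.

Finally, $T\gamma^q=O(1)$ when $\gamma\le(\log T)/T$, which gives the last assertion. ∎

### B.3 Proof of Theorem 4.2

**Step 1: The level $w_1+\Delta$.** For $\theta=w_1+\Delta$, every item has $\Delta_i\le\theta-w_i\le2\Delta_i$. So if $T\ge\sum_i\bar N(\Delta_i)$, Lemma B.2(b) applies on $\mathcal E$. With the time $t$ that it provides,
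$$|\hat g_i(N_{i,T})-w_i|<r(N_{i,t})<\frac{\theta-w_i}4\le\frac{\Delta_i}2\qquad\text{for all }i.$$
The final empirical mean of item $1$ is therefore above $w_1-\Delta/2$, and all others are below this value. Hence $e_T\le\Pr(\mathcal E^c)\le\delta$.

**Step 2: Explicit forms.** For $K=\kappa$, the second bound in Lemma B.3 shows that (4.2) implies $T\ge\sum_i\bar N(\Delta_i)$. For $K=q^3$, use the first bound and
$$\frac65\kappa\log\frac{2W}\gamma\le\frac74q^3\log\frac{2W}\gamma\le q^3\log\frac{2.8\,W}{\gamma^2},\qquad W=W(\Delta_i).$$
The last inequality is equivalent to $2^7\gamma W^3\le2.8^4$, which follows from $3\gamma W(\Delta)^3\le1$.

The inequality $\gamma\ge\gamma_1(\Delta,H_2)$ rearranges to
$$T-L\ge72\sigma^2q^3(H_2+\Delta^{-2})\log\frac{2.8\,W(\Delta)}{\gamma^2},\tag{B.2}$$
which implies (4.2) with $K=q^3$. Then either the side condition holds and $e_T\le\delta$, or it fails and $e_T\le1<(3\gamma W(\Delta)^3)^q$. In both cases $e_T=O(LW(\Delta)^6\gamma^q)$. Substituting $\gamma=\gamma_1$ gives (4.3). ∎

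## C Analysis of the Pareto frontier of RM and BAI

### C.1 Proof of Theorem 5.1

**Step 1: Construct instances.** We choose laws $P$ and $Q$ with means $-d$ and $d$ such that $\frac{dQ}{dP}(x)=e^{\lambda x}$.

For (a), take the laws on $\{-\overline R/2,\overline R/2\}$ with these means. With $u=2d/\overline R$,
$$\lambda=\frac2{\overline R}\log\frac{1+u}{1-u}\le\frac2{\overline R}\cdot\frac{2u}{1-u^2}=\frac{8d}{\overline R^2-4d^2}.$$
For (b), take $\mathcal N(-d,\overline V)$ and $\mathcal N(d,\overline V)$, so that $\lambda=2d/\overline V$.

In instance $1$, item $1$ always pays $0$ and every other item has law $P$. Instance $j\ge2$ differs only in that item $j$ has law $Q$. Item $j$ is optimal in instance $j$, and all gaps are $d$ or $2d$. So all $L$ instances belong to $\mathcal B$.

**Step 2: Change of measure.** Let $\mathbb P_j$ be the law of the history and output in instance $j$. Let $G_j=\sum_tg_t\mathbf 1\{i_t=j\}$ be the total reward collected from item $j$. The likelihoods in instances $1$ and $j\ge2$ differ by a factor $e^{\lambda g_t}$ for each pull of item $j$. Also, the best mean in instance $1$ is zero. Thus
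$$\frac{d\mathbb P_j}{d\mathbb P_1}=e^{\lambda G_j},\qquad R_T(\text{instance }1)=-\sum_{j=2}^L\mathbb E_1G_j.$$
Let $A=\{i_{\rm out}=1\}$. Apply Jensen's inequality, and then Cauchy–Schwarz on each of $A$ and $A^c$:
$$e^{\lambda\mathbb E_1G_j/2}\le\mathbb E_1\big[e^{\lambda G_j/2}\mathbf 1_A\big]+\mathbb E_1\big[e^{\lambda G_j/2}\mathbf 1_{A^c}\big]\le\sqrt{\mathbb P_j(A)}+\sqrt{\mathbb P_1(A^c)}\le e^{-\phi/2}.$$

**Step 3: Conclusion.** Hence $-\mathbb E_1G_j\ge\phi/\lambda$ for each $j\ge2$, and the regret in instance $1$ is at least $(L-1)\phi/\lambda$. Insert the values of $\lambda$ and use (5.1). ∎

### C.2 Proof of Corollary 5.2

The upper bound follows from Theorem 4.1, since $T\gamma^q=O(1)$, $\log(1/\gamma)\ge1$ and $\underline\Delta\le d\le1$.

For the lower bound, let item $1$ always pay $d$ and let the others always pay $0$. This instance is in the class, and $\mathcal E$ holds surely. We have $L/d^2\le\overline H_2+\underline\Delta^{-2}$ and $\kappa\le4q^3$. So Lemma B.3 and (B.2), written for $(\underline\Delta,\overline H_2)$, give $T\ge L\bar N(2d)$.

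Lemma B.2(b) with $\theta=3d$ now gives a time at which $4r(N_{i,t})<3d$ for all $i$. Hence $N_{i,T}\ge3\sigma^2\ell(1)/d^2$, and by (5.1),
$$R_T\ge3\sigma^2\ell(1)\,\underline\Delta\,\overline H_2.$$
Finally, $\ell(1)\ge\max\{1,\ \log(1/\gamma)+\log\log q\}=\Omega(\log(1/\gamma))$. ∎

## D Counterexamples to the printed statements

This appendix is not used in the proofs above. We first note that $\overline H_2$ must be restricted in the lower bounds. The classes stop changing once $\overline H_2\ge(L-1)/\underline\Delta^2$, and with bounded gaps the regret is bounded for fixed $T$.

**Example D.1 (Truncation of $W$).** Take $L=T=2$, $\beta=0$ and $\Delta=1$. Let the rewards be Gaussian with variance $\sigma^2$, where $11\sigma q^2=\exp(\gamma^2/2.8)$. ZCT's printed budget condition reads $0\ge0$. As $\gamma\to0$, we have $\delta\to0$, while $e_T$ tends to a positive constant.

**Example D.2 (The factor $q^3$).** Take $\sigma=1$ and $\varepsilon=0.16$, so that $50\kappa>72q^3$. Let $L\to\infty$ with
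$$\gamma=1/L,\qquad B=\log^2L,\qquad\beta=\exp(e^B),\qquad\Delta=L^{-1/4}.$$
Then $\delta\to0$. Items $1$ and $2$ have laws $\mathcal N(\Delta,1)$ and $\mathcal N(0,1)$, and the others always pay $\Delta-1$. The least $T$ satisfying the printed condition is $T\sim72q^3LB$.

Some constant item is pulled at most $T/(L-2)$ times. Since $\ell(n)\ge B$, its index is always at least
$$w_1-1+\sqrt{50\kappa B(L-2)/T}.$$
For large $L$, this exceeds $w_1+\eta$ for a fixed $\eta>0$. By Lemmas B.2(a) and B.3, on $\mathcal E$ items $1$ and $2$ each receive at most $M=\bar N(\eta)$ pulls, and $M/B$ is bounded.

Let $A$ be the event that both items receive at most $M$ pulls and the output is item $1$. If $e_T\le\delta$ were guaranteed, $A$ would have probability at least $1-2\delta$. After swapping the two laws, it would have probability at most $\delta$. But $A$ depends on the rewards only through the first $M$ of each item. The swap moves the mean of this Gaussian vector by $\Delta\sqrt{2M}\to0$, so the total variation distance tends to zero. This is a contradiction.

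**Example D.3 (Bounded rewards).** Let $L=2$ and $0<\underline\Delta\le\overline R$. We claim that there is $c<1$ such that, for all large $\phi$, some horizon and algorithm achieve
$$e_T\le\frac{e^{-\phi}}4,\qquad R_T\le c\,\frac{\phi\,\overline R^2}{8\underline\Delta}\qquad\text{on }\mathcal B_1(\underline\Delta,\overline R).$$
This refutes the first bound of ZCT's Theorem 5.1 for $\overline R\le1$. With $\overline H_2=\underline\Delta^{-2}$, it refutes the second for $\overline R\ge1$.

*Construction.* Rescale so that $\overline R=1$. By convexity, a reward $X$ satisfies $\log\mathbb Ee^{\pm s(X-\mathbb EX)}\le h(s)$, where
$$h(s)=\max_{0\le p\le1}\{\log(1-p+pe^s)-ps\}.$$
The expression in braces and its first derivative vanish at $s=0$. Its second derivative is at most $1/4$, with equality at no more than one point. So $h(s)<s^2/8$ for $s>0$. By continuity at $s=8\underline\Delta$, we can fix $\lambda>8\underline\Delta$ and $\eta>0$ with $h(\lambda)\le\lambda(\underline\Delta-\eta)$.

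Put $b=(\phi+\log8)/\lambda$, $m=\lceil C\phi\rceil$ and $T=2m+1$, where $C$ is a large constant. Pull each item once, then follow the index $\hat g_i(n)+b/n$, and output the more pulled item. This is a greedy rule with optimistic initialization; see Zhou, Li and Wang (2026) for related regularized greedy rules.

*Failure probability.* By (A.1), the index of item $1$ stays above $w_1-\underline\Delta+\eta\ge w_2+\eta$, except with probability $e^{-\lambda b}=e^{-\phi}/8$. For large $C$, (A.2) shows that the index of item $2$ after $m$ pulls is below $w_2+\eta$, except with probability $e^{-\phi}/8$. Outside these two events, $N_{2,T}\le m$ and the output is correct.

*Regret.* Put $\xi=\phi^{-1/3}$, and apply (A.1) with $s=8\xi$, $x=\xi$ and $a=\xi b$. Except with probability $4e^{-8\xi^2b}=o(1/T)$,
$$|\hat g_i(n)-w_i|<\xi+\xi b/n\qquad\text{for both items and all }n.$$
The index of item $1$ then stays above $w_1-\xi$, so $N_{2,T}\le1+(1+\xi)b/(\Delta-2\xi)$. Hence $R_T\le(1+o(1))\phi/\lambda$ uniformly over the class. Since $\lambda>8\underline\Delta$, the claim follows.
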